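\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\newcommand{\aut}{\mathcal{A}}
\newcommand{\mdp}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\loss}{\mathrm{loss}}

\begin{document}

\title{Worth the Wait? Deciding How Many Delays\\ a Timed Reward Machine Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A timed reward machine (TRM) asks a learning agent to choose, with each action, how long to wait before taking it.
The machine is known in advance and waiting leaves the environment unchanged, so one may hope to settle these choices before learning begins.
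We ask how far this is possible.
The \emph{delay width} of a TRM is the least $k$ such that $k$ delays per decision, selected without knowing the environment, suffice to approach the optimal value in every Markov decision process.
We classify the problem ``width at most $k$'' for every $k$, every fixed rational discount factor, and both digital and real time.
Width one means that timing need not be learned at all. Deciding it is EXPTIME-complete, and when it holds, the right timing is found by optimizing against uniformly random labels.
For every $k\geq 2$ the problem is undecidable, even with one clock. It is also undecidable whether digital and real time give the same optimal value in all environments.
Our algorithm also decides, in polynomial time, history-determinism of discounted-sum automata whose discount factors are powers of a fixed rational.
\end{abstract}

\section{Introduction}

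Reward machines~\cite{Icarte22} give a reinforcement learning (RL) agent a finite-state description of its task. The agent knows this description but does not know the environment. Anything that can be deduced from the machine alone therefore costs no samples.

Roy, Majumdar, Raha, Parker and Kwiatkowska~\cite{Roy25} recently equipped reward machines with clocks. In their timed reward machines (TRMs), an action takes one time unit and is preceded by a delay of the agent's choice. Their algorithms learn delays and actions jointly. They note that delays make the action space much larger, and they respond with counterfactual updates. They also find in experiments that real-valued delays can earn more than integer ones.

In this paper, we ask \emph{which delays have to be learned in the first place}. The question arises from a particular feature of their model: a delay changes the clocks and the discounting, but has no effect on the environment. The environment matters for timing only because the best delay may depend on which labels come later. For some machines it does, and for others it does not.

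\begin{example}\label{ex:intro}
The taxi machine that opens~\cite{Roy25} rewards slow driving and sets a deadline for the pickup. Whether to slow down at the first step depends on how far away the passenger is, so this must be learned. The Frozen Lake benchmark TRM4 of~\cite{Roy25} also rewards slow movement. With digital clocks, however, one fixed waiting rule is optimal for it on every map and for all transition probabilities. Section~\ref{sec:examples} verifies both claims.
\end{example}

We measure the difference by the \emph{delay width} of a TRM, the number of delays per decision that must be left to a learner who may face any environment (Section~\ref{sec:problem}). We prove the following for every fixed rational discount factor.
\begin{itemize}
\item Deciding width one is EXPTIME-complete, in digital and in real time (Theorems~\ref{thm:digital}, \ref{thm:real} and~\ref{thm:hard}). It takes polynomial time for a fixed number of clocks and unary constants. The machines of width one are exactly those that can be replaced by an untimed reward machine with transition-dependent discounting (Theorem~\ref{thm:char}).
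\item For each $k\geq2$, deciding width at most $k$ is undecidable in both settings, already with one clock and constants at most $k+1$ (Theorem~\ref{thm:width}).
\item It is undecidable whether real time beats digital time in some environment, already with one clock and constants at most $2$ (Theorem~\ref{thm:dcrt}).
\end{itemize}

The algorithm has two steps. It first computes the best timing rule for independent uniform labels; if any rule is optimal everywhere, this one is. It then computes the exact worst-case loss of that rule. The second step is the harder one, because two timings of the same labels can drift arbitrarily far apart and later meet again. We show that the worst case can be computed while tracking only a polynomially bounded drift.

\subsection{Related Work}
We list the closest work first. Section~\ref{sec:discussion} compares the techniques.

\paragraph{Timed Reward Machines.}
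The model is due to~\cite{Roy25}, whose guarantees concern learning in one environment. We study properties of the machine that hold across all environments. To our knowledge, these have not been considered before.

\paragraph{History-Determinism.}
An automaton is history-deterministic if its choices can be resolved optimally without seeing future letters~\cite{HP06,AKL10,HPR16}. The notion has been studied for Boolean timed automata~\cite{HLT22}. For discounted-sum automata with a single discount factor, the best published bound we know is $\mathrm{NP}\cap\mathrm{coNP}$~\cite{FLW20,BL23}. Boker and Lehtinen~\cite{BL23} leave decidability open for multiple discount factors. TRMs lead to this open case, since a step of duration $\tau$ is discounted by $\gamma^\tau$. Theorem~\ref{thm:automata} gives a polynomial-time algorithm for factors of this form, and also for a single factor.

\paragraph{Discrete Abstractions of Real Time.}
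Closure under digitization~\cite{HMP92} is decidable~\cite{OW03}, as is the existence of a sampling rate that preserves the untimed language~\cite{AKY10}. Theorem~\ref{thm:dcrt} shows that the analogous question for RL is not. Corner-point abstractions were introduced for priced timed automata~\cite{BBL08}, and related constructions handle discounting over time~\cite{FL09} and probabilistic transitions~\cite{JKNT09}. We use a version of them as a tool.

\section{Preliminaries and Background}

Throughout, $\gamma\in(0,1)$ is a fixed rational and $\Sigma$ is an explicitly listed finite set of labels. Let $\Lambda=-1/\ln\gamma$ and $\K=\mathbb{Q}+\mathbb{Q}\Lambda$. An element of $\K$ is stored as a pair of rationals.

\subsection{Markov Decision Processes}
An \emph{environment} is a finite labeled Markov decision process (MDP) $\mdp=(S,A,T,\iota,L)$, with transition probabilities $T$, initial distribution $\iota$ and labeling $L:S\times A\to\Sigma$. Two kinds of one-action environments will recur. For an ultimately periodic word $w\in\Sigma^\omega$, the \emph{lasso} $\mdp_w$ emits $w$ deterministically. The \emph{noise} environment $\mdp_{\mathrm{noise}}$ has $S=\Sigma$, labels each state by itself, and draws every state independently and uniformly. We write $\E_w$ for expectation over the word it emits.

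Rewards accrued in real time involve $\Lambda$, so we need to solve MDPs exactly over $\K$.

\begin{lemma}\label{lem:solve}
A nonzero element of $\K$ of bit size $b$ has absolute value at least $2^{-O(b)}$. Consider a finite MDP with rational probabilities, rewards in $\K$, and a rational discount factor in $[0,1)$ for each state-action pair. An optimal positional policy and its exact values can be computed in polynomial time.
\end{lemma}
\begin{proof}
The number $\ln\gamma$ is irrational. By~\cite[Theorem~3.1]{Baker75}, there is a constant $C_\gamma$ such that every nonzero $\beta_0+\beta_1\ln\gamma$, with rationals $\beta_0,\beta_1$ of height at most $h\geq2$, exceeds $h^{-C_\gamma}$ in absolute value. This gives the first claim, and hence polynomial-time sign tests in $\K$.

Optimal positional policies exist and are characterized by the signs of their Bellman residuals~\cite{Put94}. By Cramer's rule, the values and residuals of every positional policy are elements of $\K$ of polynomial size. Replacing $\Lambda$ by a rational approximation with polynomially many bits thus preserves all these signs. We solve the resulting MDP by linear programming and evaluate the policy found over $\K$.
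\end{proof}

\subsection{Duration Automata}
A \emph{duration automaton} $\N$ has a finite state set $Q$, an initial state, and finitely many edges. Each edge carries a label in $\Sigma$, a weight $r\in\K$ and an integer duration $\tau\geq1$. Every state has at least one outgoing edge for each label, and $\N$ is \emph{deterministic} if it has exactly one. Durations are written in unary, which amounts to writing the factors $\gamma^\tau$ in binary.

A run with weights $r_i$ and durations $\tau_i$ has value $\sum_{i\geq0}\gamma^{\tau_0+\dots+\tau_{i-1}}r_i$. The largest value of a run on $w\in\Sigma^\omega$ is $\N(w)$. A \emph{resolver} $\rho$ builds a run online, choosing the edge for the label $l_i$ as a function of $l_0\dots l_i$. The value of this run is $\N^\rho(w)$. A resolver is \emph{positional} if it looks only at the current state and label, and \emph{perfect} if $\N^\rho(w)=\N(w)$ for all $w$. The automaton is \emph{history-deterministic} if it has a perfect resolver.

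The edges from position $n$ onward contribute $O(\gamma^n)$ to any run. Hence $\N$ and $\N^\rho$ are continuous functions on the compact space $\Sigma^\omega$.

\section{Problem Formulation}\label{sec:problem}

\subsection{Timed Reward Machines}
We use the model of~\cite{Roy25}, over an infinite horizon. Since the environment will vary, rewards are rational constants specified by the machine, as in all the experiments of~\cite{Roy25}.

A TRM $\aut$ has finite sets of states $U$ and clocks $X$, an initial state $u_0$, and a reward rate $c(u)$ for each state. A transition consists of a source, a label, a guard, a set of clocks to reset, a reward and a target. A guard is a conjunction of comparisons between a clock and a natural number written in binary. We let $M\geq1$ be the largest constant. Transitions with the same source and label have disjoint guards. \emph{Terminal} states are absorbing and yield no reward. If no transition is enabled, the machine moves to a terminal state with transition reward $0$. Our lower bounds do not use this last convention.

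The set of delays is $\mathbb{D}=\{0,\dots,M\}$ in the digital setting and $\mathbb{D}=[0,M]$ in the real-time setting. All clocks start at $0$. Step $i$ has a label $l_i$ and a delay $d_i\in\mathbb{D}$, and its \emph{duration} is $d_i+1$. In this step the clocks advance by the duration, and the machine then takes the enabled transition from its state $u_i$, with reward $r_i$. With $t_0=0$ and $t_{i+1}=t_i+d_i+1$, the return is
\begin{equation}\label{eq:return}
G=\sum_{i\geq0}\Bigl[\gamma^{t_i}r_i+\lambda\,c(u_i)\bigl(\gamma^{t_i}-\gamma^{t_{i+1}-1}\bigr)\Bigr],
\end{equation}
where $\lambda=1/(1-\gamma)$ in the digital setting and $\lambda=\Lambda$ in the real-time setting.

In an environment $\mdp$, a \emph{policy} maps each history ending in a state $s$ to a pair $(d,a)\in\mathbb{D}\times A$. The label of the step is $L(s,a)$, and the next state is drawn from $T(s,a,\cdot)$ regardless of $d$. We write $V^*(\mdp)$ for the supremum of $\E[G]$ over policies. Allowing randomized policies would not change it.

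\subsection{Menus and Delay Width}
A \emph{$k$-menu} $\Omega$ assigns a nonempty set of at most $k$ delays to each timed history $(d_0,l_0)\dots(d_{i-1},l_{i-1})$ and each label $l_i$. A policy \emph{follows} $\Omega$ if, whenever it plays $(d,a)$ in $s$, the delay $d$ is offered for the current history and the label $L(s,a)$. Let $V^\Omega(\mdp)$ be the supremum of $\E[G]$ over such policies, and let
\[
\loss(\Omega)=\sup_{\mdp}\bigl(V^*(\mdp)-V^\Omega(\mdp)\bigr).
\]
The \emph{delay width} of $\aut$ is the least $k$ for which there are $k$-menus of arbitrarily small loss, or $\infty$ if there is no such $k$. We do not ask for zero loss because optimal real-time policies need not exist~\cite{Roy25}.

\begin{problem}\label{prob:width}
Fix $k\geq1$. Given a TRM $\aut$, decide whether its delay width is at most $k$.
\end{problem}

A $1$-menu is called a \emph{scheduler}. A scheduler $\sigma$ determines the delays along each word $w$, and hence a return $G^\sigma(w)$. The \emph{hindsight value} $\aut(w)$ is the supremum of the return on $w$ over all sequences of delays. Both functions are continuous in $w$, by the same tail estimate as above. For schedulers, the quantification over environments reduces to one over words.

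\begin{lemma}\label{lem:loss}
Every scheduler $\sigma$ satisfies $\loss(\sigma)=\max_{w}\bigl(\aut(w)-G^\sigma(w)\bigr)$.
\end{lemma}
\begin{proof}
On a lasso, $V^*(\mdp_w)=\aut(w)$ and $V^\sigma(\mdp_w)=G^\sigma(w)$. Ultimately periodic words are dense, so the loss is at least the maximum.

Conversely, let $\pi$ be a policy in any environment. Its actions are determined by the sequence of environment states. Let $\pi'$ take the same actions, with the delays of $\sigma$. Delays do not affect the environment, so both policies induce the same distribution on words. On a word $w$, the policy $\pi$ earns at most $\aut(w)$ and $\pi'$ earns $G^\sigma(w)$.
\end{proof}

\section{The Digital Clock Setting}\label{sec:digital}

\paragraph{From machines to automata.}
Define a duration automaton $\N_{dc}$ with states $(u,v)$, where $u\in U$ and $v\in(\{0,\dots,M\}\cup\{\infty\})^X$. Here $\infty$ stands for any value above $M$. For each label and each $d\in\mathbb{D}$, there is an edge that performs the corresponding step of $\aut$. It has duration $d+1$ and weight $r+\lambda c(u)(1-\gamma^d)$, where $r$ is the transition reward. Schedulers for $\aut$ correspond to resolvers for $\N_{dc}$ with the same values. We therefore study duration automata in general, which will also serve for real time.

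\subsection{Optimizing Against Noise}
Maximizing $\E_w\,\N^\rho(w)$ over resolvers is a finite MDP problem. The states are pairs $(q,l)$, the actions are the edges from $q$ labeled $l$, and the next label is uniform. By Lemma~\ref{lem:solve}, we can compute an optimal positional resolver $\rho^*$ in polynomial time. It is the only candidate that has to be tested.

\begin{lemma}\label{lem:noise}
If $\sup_\rho\E_w\,\N^\rho(w)=\E_w\,\N(w)$, then $\rho^*$ is perfect. In particular, $\N$ is history-deterministic if and only if $\rho^*$ is perfect.
\end{lemma}
\begin{proof}
The function $\N-\N^{\rho^*}$ is continuous and nonnegative, and by hypothesis it has mean zero. If it were positive at some word, it would be positive on all words sharing some finite prefix with it. That set has positive probability, a contradiction.
\end{proof}

\subsection{Comparing Runs that Drift Apart}
To test $\rho^*$, we must compare its run with every other run on the same word. The two runs read each label at different times, so they discount it differently.

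A \emph{two-track graph} is a finite directed multigraph $(P,E)$ in which every vertex has an outgoing edge. Each edge $e$ has weights $r_1(e),r_2(e)\in\K$ and durations $\tau_1(e),\tau_2(e)\in\{1,\dots,D\}$, with $D$ in unary. For an infinite path $\omega=e_0e_1\dots$ and $j\in\{1,2\}$, let
\[
t^j_i=\sum_{h<i}\tau_j(e_h),\qquad W_j(\omega)=\sum_{i\geq0}\gamma^{t^j_i}r_j(e_i).
\]
Our goal is to maximize $W_1+W_2$ over the paths from a given vertex.

\paragraph{Lag.}
A \emph{configuration} $(p,n)$ consists of a vertex and a \emph{lag} $n\in\mathbb{Z}$. An edge $e$ from $p$ to $p'$ takes $(p,n)$ to $(p',n+\tau_1(e)-\tau_2(e))$, so it changes the lag by less than $D$. With $n^+=\max(n,0)$ and $n^-=\max(-n,0)$, define
\[
H(p,n)=\max_{\omega\text{ from }p}\bigl(\gamma^{n^+}W_1(\omega)+\gamma^{n^-}W_2(\omega)\bigr).
\]
The maximum exists by compactness, and $H$ is bounded. The maximized expression is the return in an infinite deterministic MDP on configurations. In this MDP, taking $e$ at lag $n$ has reward $\gamma^{n^+}r_1(e)+\gamma^{n^-}r_2(e)$ and discount factor $\gamma^{\min(n^++\tau_1(e),\,n^-+\tau_2(e))}\leq\gamma$. In particular, every suffix of an optimal path is optimal from the configuration where it starts.

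\paragraph{Slacks.}
When the lag is large and positive, track~2 dominates. Following an idea of Boker and Hefetz~\cite{BH23}, we optimize it first and use track~1 to break ties. Let $f_2(p)$ be the maximum of $W_2$ from $p$. For an edge $e$ from $p$ to $p'$, put
\[
s_2(e)=f_2(p)-r_2(e)-\gamma^{\tau_2(e)}f_2(p')\geq0.
\]
Let $f_1(p)$ be the maximum of $W_1$ over the paths from $p$ that use only edges with $s_2=0$. For \emph{every} edge, put
\[
s_1(e)=f_1(p)-r_1(e)-\gamma^{\tau_1(e)}f_1(p').
\]
Then $s_1(e)\geq0$ whenever $s_2(e)=0$. Let $E^+$ be the set of edges with $s_1=s_2=0$. By the Bellman equations, every vertex has an outgoing edge in $E^+$. Telescoping gives $W_j(\omega)=f_j(p)-\sum_i\gamma^{t^j_i}s_j(e_i)$ for every path $\omega$ from $p$. For $n\geq0$ it follows that
\begin{equation}\label{eq:J}
\begin{gathered}
\gamma^nW_1(\omega)+W_2(\omega)=\gamma^nf_1(p)+f_2(p)-\gamma^nJ(\omega,n),\\
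\text{where}\quad J(\omega,n)=\sum_{i\geq0}\gamma^{t^1_i}\bigl[s_1(e_i)+\gamma^{-n_i}s_2(e_i)\bigr]
\end{gathered}
\end{equation}
and $n_i=n+t^1_i-t^2_i$ is the lag after $i$ edges. Optimal paths from $(p,n)$ are thus those that minimize $J$. Paths within $E^+$ have $J=0$, so optimal paths have $J\leq0$.

Exchanging the roles of the tracks gives a set $E^-$ and values $g_1,g_2$, such that paths from $p$ within $E^-$ have $W_j=g_j(p)$. All these objects are computable in polynomial time by Lemma~\ref{lem:solve}.

\begin{lemma}\label{lem:high}
One can compute in polynomial time an integer $B_1\geq D$, of polynomial magnitude, with the following property. Every optimal path from a configuration with lag $n>B_1$ starts with an edge of $E^+$, and every optimal path from one with $n<-B_1$ starts with an edge of $E^-$.
\end{lemma}
\begin{proof}
We treat positive lags. The negative case is symmetric, and we take the larger of the two bounds. By Lemma~\ref{lem:solve}, we can find rationals $0<\delta\leq1\leq C$ of polynomial size such that every nonzero $|s_j(e)|$ lies in $[\delta,C]$. Let $m\geq1$ be least with $2C\gamma^m/(1-\gamma)<\delta$, and let $B_1=m(D+1)$. Since $\gamma$ is fixed, $m$ is polynomially bounded.

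Let $n>B_1$. On any path, $n_i>m$ for all $i\leq m$. For these $i$, the bracket in~\eqref{eq:J} is zero if $e_i\in E^+$, and at least $\delta$ otherwise. Indeed, if $s_2(e_i)>0$, it is at least $-C+\gamma^{-m}\delta\geq\delta$. If $s_2(e_i)=0$ and $e_i\notin E^+$, it equals $s_1(e_i)\geq\delta$. For $i>m$, the bracket is at least $-C$, and $t^1_i\geq i$. A path with $e_0\notin E^+$ therefore has $J\geq\delta-C\gamma^m/(1-\gamma)>0$, and is not optimal.
\end{proof}

This does not yet bound the lag. An optimal path may climb far above $B_1$ inside $E^+$, come back, and then profit from leaving $E^+$. We shorten such excursions by hill-cutting, a standard argument for one-counter automata~\cite{VP75}. Let $h=|P|^2D^2+1$.

\begin{lemma}\label{lem:hill}
Let $E'\subseteq E$. Suppose that $\alpha$ has the least total $\tau_1$-duration among the finite paths within $E'$ from $(p,n)$ to $(p',n')$. Then every lag along $\alpha$ has absolute value at most $\max(|n|,|n'|)+hD$.
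\end{lemma}
\begin{proof}
Let $y_j=\max(|n|,|n'|)+jD$, and suppose that the lag exceeds $y_h$ at some position. For $1\leq j\leq h$, let $a_j$ be the last earlier position with lag at most $y_j$, and let $b_j$ be the first later one. The lags at $a_j$ and $b_j$ lie in $(y_j-D,y_j]$. Hence $a_1<\dots<a_h<b_h<\dots<b_1$.

For each $j$, record the vertices at $a_j$ and $b_j$ and the distances of their lags from $y_j$. There are at most $|P|^2D^2$ possible records, so two indices $j<j'$ share one. The segments from $a_j$ to $a_{j'}$ and from $b_{j'}$ to $b_j$ are then nonempty closed walks. They change the lag by $(j'-j)D$ and $-(j'-j)D$. Deleting both gives a path within $E'$ between the same configurations with smaller $\tau_1$-duration, a contradiction. Lags below $-y_h$ are excluded in the same way.
\end{proof}

\begin{lemma}\label{lem:twotrack}
Given a two-track graph and a vertex $p_0$, one can compute $H(p_0,0)$ and an ultimately periodic path attaining it in polynomial time.
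\end{lemma}
\begin{proof}
Let $B=B_1+D+hD$. Let $\mathcal{F}$ be the restriction of the configuration MDP to lags in $[-B,B]$. At each $(p,n)$, add two \emph{exits}, which end the play with rewards
\[
\gamma^{n^+}f_1(p)+\gamma^{n^-}f_2(p)\qquad\text{and}\qquad\gamma^{n^+}g_1(p)+\gamma^{n^-}g_2(p).
\]
These are the returns of staying forever in $E^+$ and in $E^-$. So every play of $\mathcal{F}$ yields a path with the same return, and the value of $\mathcal{F}$ is at most $H$.

Call a configuration \emph{low} if its lag has absolute value at most $B_1+D$. We claim that at each low configuration $z$, either an exit pays $H(z)$, or some optimal path from $z$ has a nonempty prefix that stays in $\mathcal{F}$ and ends at a low configuration.

Let $z=(p,n)$, and let $\omega$ be optimal from $z$. If $|n|\leq B_1$, the first edge of $\omega$ is such a prefix. Otherwise, by symmetry, assume $n>B_1$. By Lemma~\ref{lem:high}, the path $\omega$ uses only $E^+$ while the lag exceeds $B_1$. If this lasts forever, the first exit pays $H(z)$.

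If not, write $\omega=\alpha\omega'$, where $\alpha$ ends at the first configuration $z'=(p',n')$ with $n'\leq B_1$. Then $n'>B_1-D\geq0$. Since $\omega'$ is optimal from $z'$, we have $J(\omega',n')\leq0$. Let $\alpha'$ be a path within $E^+$ from $z$ to $z'$ of least total duration $\tau_1(\alpha')$. Edges of $E^+$ contribute nothing to $J$ at any lag, so
\[
J(\alpha'\omega',n)=\gamma^{\tau_1(\alpha')}J(\omega',n')\leq\gamma^{\tau_1(\alpha)}J(\omega',n')=J(\omega,n).
\]
Thus $\alpha'\omega'$ is optimal too. The prefix $\alpha'$ is nonempty because $z\neq z'$, and it stays in $\mathcal{F}$ by Lemma~\ref{lem:hill}. This proves the claim.

Apply the claim repeatedly, starting from $(p_0,0)$. After each prefix, the reward collected plus the discounted value of $H$ at the current configuration equals $H(p_0,0)$. Either the process ends with an exit, or the accumulated discount tends to zero. In both cases we obtain a play of $\mathcal{F}$ with return $H(p_0,0)$.

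The MDP $\mathcal{F}$ has polynomial size, so Lemma~\ref{lem:solve} solves it. An optimal positional policy, continued positionally within $E^+$ or $E^-$ after an exit, gives an ultimately periodic path.
\end{proof}

\begin{theorem}\label{thm:automata}
Given a duration automaton $\N$ and a deterministic duration automaton $\N'$, one can compute $\max_w(\N(w)-\N'(w))$ and an ultimately periodic maximizer in polynomial time. History-determinism of duration automata is decidable in polynomial time.
\end{theorem}
\begin{proof}
Form the two-track graph whose vertices are pairs of states and whose edges are pairs of equally labeled edges. Track~1 carries the weights and durations of $\N$. Track~2 carries the negated weights and the durations of $\N'$. The maximum of $W_1+W_2$ from the initial pair is $\max_w(\N(w)-\N'(w))$, so Lemma~\ref{lem:twotrack} applies.

For the second statement, let $\N'$ consist of the edges chosen by $\rho^*$. By Lemma~\ref{lem:noise}, $\N$ is history-deterministic if and only if the maximum is zero.
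\end{proof}

If all durations are $1$ and all weights are rational, the lag is always zero and the algorithm just solves two rational MDPs. For ordinary discounted-sum automata on infinite words, it therefore runs in polynomial time even when $\gamma$ is part of the input.

\subsection{Machines of Width One}
Say that a duration automaton $\N$ \emph{represents} a TRM $\aut$ if the following hold.
\begin{itemize}
\item[(R1)] For every scheduler $\sigma$, there is a random resolver $\rho$ with $\E_\rho\,\N^\rho(w)=G^\sigma(w)$ for all $w$.
\item[(R2)] For every resolver $\rho$ and $\varepsilon>0$, there is a scheduler $\sigma$ with $|G^\sigma(w)-\N^\rho(w)|\leq\varepsilon$ for all $w$.
\end{itemize}
On a fixed word, every delay sequence is produced by some scheduler and every run by some resolver. These conditions therefore imply $\N(w)=\aut(w)$ for all $w$. The next result holds in either time setting.

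\begin{theorem}\label{thm:char}
If $\N$ represents $\aut$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\aut$ has delay width one.
\item[(ii)] Hindsight is worthless against noise, that is, $V^*(\mdp_{\mathrm{noise}})=\E_w\,\aut(w)$.
\item[(iii)] $\N$ is history-deterministic.
\item[(iv)] There is a deterministic duration automaton $\N'$ such that $V^*(\mdp)=\sup_\pi\E_\pi[\N'(w)]$ for every $\mdp$. Here $\pi$ chooses only environment actions, and $w$ is the resulting word.
\end{enumerate}
\end{theorem}
\begin{proof}
The policies in $\mdp_{\mathrm{noise}}$ are exactly the schedulers. So (i) implies (ii) by Lemma~\ref{lem:loss}. If (ii) holds, then (R1) gives $\sup_\rho\E_w\N^\rho(w)\geq\E_w\N(w)$, and Lemma~\ref{lem:noise} gives (iii). Condition (iii) implies (i) by (R2) and Lemma~\ref{lem:loss}.

Assume (iii), and let $\N'$ consist of the edges chosen by $\rho^*$. Then $\N'(w)=\aut(w)$ for all $w$, so $V^*(\mdp)\leq\sup_\pi\E_\pi[\N'(w)]$. For the reverse inequality, combine $\pi$ with the schedulers that (R2) provides for $\rho^*$. This proves (iv).

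Finally, assume (iv). Applying it to lassos and using continuity gives $\N'(w)=\aut(w)$ for all $w$. Applying it to $\mdp_{\mathrm{noise}}$ then gives (ii).
\end{proof}

The automaton $\N'$ in (iv) is an untimed reward machine with a discount factor on each transition. For a TRM of width one, learning can thus be carried out on the product of the environment with $\N'$, using the original action set $A$.

A \emph{table scheduler} chooses an integer delay as a function of the current state of $\N_{dc}$ and the label. One example is the rule of never waiting, which is the restriction under which the untimed baseline of~\cite{Roy25} operates.

\begin{theorem}\label{thm:digital}
In the digital setting, one can decide in exponential time whether a TRM has width one, and if so compute a table scheduler of loss zero. In exponential time one can also compute the exact loss of any table scheduler, together with a lasso that attains it. Both bounds are polynomial for a fixed number of clocks and unary constants.
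\end{theorem}
\begin{proof}
The automaton $\N_{dc}$ represents $\aut$. Its size is exponential in general and polynomial in the restricted case. Theorems~\ref{thm:automata} and~\ref{thm:char} decide width one, and $\rho^*$ is then the required scheduler. Any table scheduler $\sigma$ defines a deterministic duration automaton with value $G^\sigma$. Lemma~\ref{lem:loss} and Theorem~\ref{thm:automata} give its loss and the lasso.
\end{proof}

\section{The Real-time Clock Setting}\label{sec:real}

It remains to find a finite automaton that represents $\aut$ in real time. We use a form of the corner-point abstraction~\cite{BBL08,FL09}. We give the details because (R1) and (R2) must hold online, for all words at once, and at the given $\gamma$.

\paragraph{Corners from a phase clock.}
Given a phase $\varphi_0\in(0,1)$, we round each time $t$ to $\lfloor t+\varphi_0\rfloor$, as in digitization~\cite{HMP92}. An extra clock $\varphi$ stores the fractional part of $t+\varphi_0$. We take the regions of Alur and Dill~\cite{AD94} over the clocks $X\cup\{\varphi\}$, with maximal constant $M+2$.

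The states of $\N_{rt}$ are the pairs $(u,R)$, where $u\in U$ and $R$ is a region with $0<\varphi<1$. The initial state consists of $u_0$ and the region in which all clocks of $X$ are zero. To define the edges, take $(v,\varphi)\in R$, a label $l$, and a duration $\tau\in[1,M+1]$ with $\varphi+\tau\notin\mathbb{N}$. Suppose that this step takes $\aut$ from $(u,v)$ to $(u',v')$ with transition reward $r$, and let $n=\lfloor\varphi+\tau\rfloor$. Then $\N_{rt}$ has an edge labeled $l$ from $(u,R)$ to $(u',R')$, where $R'$ is the region of $(v',\varphi+\tau-n)$. Its duration is $n$ and its weight is $r+\Lambda c(u)(1-\gamma^{n-1})$. We say that $\tau$ \emph{realizes} this edge from $(v,\varphi)$.

Every edge leaving $(u,R)$ is realized from every valuation in $R$. To see this, adjoin one more clock, with value zero, to measure $\tau$. Region equivalence is a time-abstract bisimulation~\cite{AD94}. It is preserved by resets, and by subtracting the integer part of $\varphi+\tau<M+2$.

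There are at most $(|X|+1)!\,(4M+12)^{|X|+1}$ regions~\cite{AD94}, and the edges are found by enumerating time successors. So $\N_{rt}$ can be built in exponential time, and in polynomial time for a fixed number of clocks and unary constants.

\begin{lemma}\label{lem:represent}
In the real-time setting, $\N_{rt}$ represents $\aut$.
\end{lemma}
\begin{proof}
For (R1), draw $\varphi_0\in(0,1)$ so that $\Pr[\varphi_0\geq1-f]=(1-\gamma^f)/(1-\gamma)$ for $f\in[0,1]$. For $t=n+f$ with $n\in\mathbb{N}$ and $0\leq f<1$, we get
\[
\E\bigl[\gamma^{\lfloor t+\varphi_0\rfloor}\bigr]=\gamma^n\bigl(1-(1-\gamma)\Pr[\varphi_0\geq1-f]\bigr)=\gamma^t.
\]
A scheduler $\sigma$ produces only countably many times $t_i$ over all words. Almost surely, none of them has $t_i+\varphi_0\in\mathbb{N}$. Following $\sigma$ from the phase $\varphi_0$ then defines a resolver. Its value on $w$ is given by~\eqref{eq:return}, with the same $u_i$ and $r_i$ and with each $t_i$ replaced by $\lfloor t_i+\varphi_0\rfloor$. That expression is linear in the powers $\gamma^{t_i}$, and its $i$-th term is $O(\gamma^i)$. Taking expectations term by term gives $G^\sigma(w)$.

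For (R2), start from the phase $1/2$ and realize the edges chosen by $\rho$ one at a time. This gives times $t_i=n_i+f_i$, where $n_i$ is the total duration of the first $i$ edges and $|f_i|<1/2$. The time $t_{i+1}$ depends only on $l_0\dots l_i$. For $\eta\in(0,1)$, define $\psi(n+f)=n+\eta f$ for $n\in\mathbb{Z}$ and $|f|<1/2$. The map $\psi$ is strictly increasing, fixes $0$, and commutes with integer shifts. It therefore preserves every comparison between a difference $t_i-t_j$ and an integer.

All guards, and the requirement $1\leq t_{i+1}-t_i\leq M+1$, consist of such comparisons. Hence the times $\psi(t_i)$ define a scheduler $\sigma$ that takes the same transitions. Since $|\gamma^{\psi(t_i)}-\gamma^{n_i}|\leq(\gamma^{-\eta}-1)\gamma^i$, equation~\eqref{eq:return} shows that $G^\sigma$ tends to $\N_{rt}^\rho$ uniformly as $\eta\to0$.
\end{proof}

\begin{theorem}\label{thm:real}
In the real-time setting, one can decide in exponential time whether a TRM has width one. In exponential time one can also compute the exact loss of any table scheduler, together with a lasso that attains it. Both bounds are polynomial for a fixed number of clocks and unary constants.
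\end{theorem}
\begin{proof}
Combine Lemma~\ref{lem:represent} with Theorems~\ref{thm:automata} and~\ref{thm:char}. A table scheduler $\sigma$ defines a deterministic duration automaton on the states of $\N_{dc}$, now with $\lambda=\Lambda$ in its weights. Its value is $G^\sigma$. By Lemma~\ref{lem:loss}, comparing it with $\N_{rt}$ gives the loss.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section all rates $c(u)$ are zero. To \emph{stop with $r$} means to move to a terminal state with transition reward $r$. All other transitions have reward zero. Where no guard is mentioned, the guard is true.

\subsection{One Delay per Decision}
A \emph{countdown game} has a finite vertex set $Z$, edges $(z,e,z')$ with positive integers $e$, an initial vertex $z_0$ and a budget $b\geq1$. All numbers are in binary. At a vertex $z$, Player~1 announces a number $e$ that occurs on an edge leaving $z$ and does not exceed the remaining budget. Player~2 picks an edge $(z,e,z')$, and the budget decreases by $e$. Player~1 wins if the budget reaches zero, and loses if she has no move before then. Deciding the winner is EXPTIME-complete~\cite{JLS08}.

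\begin{theorem}\label{thm:hard}
In both settings, deciding width one is EXPTIME-complete. Hardness holds with two clocks.
\end{theorem}
\begin{proof}
Only hardness remains. Given a countdown game, we may assume $|Z|\geq2$. Let $\Sigma=Z$, and partition $Z$ into nonempty sets $Z_1,Z_2$. The TRM has clocks $x,y$ and the following transitions.
\begin{itemize}
\item From $u_0$, on any label, the guard $y=j$ leads to $\mathsf{guess}_j$ for $j=1,2$. The guard $y=3$ resets both clocks and leads to $\mathsf{start}$.
\item In $\mathsf{guess}_j$, a label in $Z_j$ stops with $0$.
\item The state $(z,e)$ records that Player~1 has announced $e$ at $z$. There, a label $z'$ for which $(z,e,z')$ is not an edge stops with $0$.
\item For any other label $z'$ in $(z,e)$, the current vertex is $z'$. In $\mathsf{start}$, it is $z'=z_0$, whatever the label. For each $e'$ on an edge leaving $z'$, the guard $y=e'\wedge x<b$ resets $y$ and leads to $(z',e')$, and the guard $y=e'\wedge x=b$ stops with $0$.
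\end{itemize}
All remaining cases stop with $-1$. This takes polynomially many disjoint guards.

Returns are at most zero. In hindsight one can enter the correct state $\mathsf{guess}_j$, so $\aut(w)=0$ for all $w$. If Player~1 wins, the scheduler that enters $\mathsf{start}$ and uses her announcements as durations earns $0$ on every word. Its loss is zero by Lemma~\ref{lem:loss}.

If Player~2 wins, fix any scheduler and build a word label by label. Answer a guess with a label from the other part, and otherwise follow Player~2's winning strategy. The machine stops with $-1$ in a step that begins by time $b+3$. Every scheduler thus has loss at least $\gamma^{b+3}$.
\end{proof}

\subsection{Two or More Delays per Decision}
Lemma~\ref{lem:loss} does not extend to larger menus, because the agent can tailor its choice to the distribution of future labels. By the minimax theorem, doing well against every distribution amounts to doing well on every word with randomized delays. We use this to make the agent simulate a probabilistic automaton.

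A \emph{simple probabilistic automaton} $\mathcal{P}$ has states $Q$, an alphabet $\Gamma$, an initial state $q_0$, accepting states $F$, and two maps $\delta_1,\delta_2:Q\times\Gamma\to Q$. On each letter it applies $\delta_1$ or $\delta_2$, each with probability $1/2$. Let $\mathcal{P}(z)$ be the probability that it accepts $z\in\Gamma^*$. It is undecidable whether $\mathcal{P}(z)>1/2$ for some $z$~\cite{Paz71,GO10}.

\paragraph{The gadget.}
From $\mathcal{P}$ we build a TRM $\mathcal{B}$ with one clock $x$, which is reset at every step. Its labels include $\Gamma$, a label $\mathsf{end}$, and labels $p^+,p^-$ for each $p\in Q$. A state $(q,p,b)$ records the current state $q$ of $\mathcal{P}$, the previous state $p$, and the last duration $b\in\{1,2\}$. The initial state is $(q_0,\bot,\bot)$. In the state $(q,p,b)$:
\begin{itemize}
\item on $a\in\Gamma$, the guard $x=j$ leads to $(\delta_j(q,a),q,j)$ for $j=1,2$, and any other value of $x$ stops with $-1$;
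\item the label $\mathsf{end}$ stops with $-1$ if $q\in F$, and with $+1$ otherwise;
\item if $p\neq\bot$, the label $p^+$ stops with $(-1)^b$ and the label $p^-$ stops with $-(-1)^b$;
\item every other label stops with $0$.
\end{itemize}
A run receives at most one nonzero reward, and that reward is at least $-1$. So a duration outside $\{1,2\}$ on a letter of $\Gamma$ is never better than any continuation with durations in $\{1,2\}$. On the other labels the delay is irrelevant. Hence delays $0$ and $1$ suffice in $\mathcal{B}$, in both settings and however large $\mathbb{D}$ is.

\begin{lemma}\label{lem:gadget}
\begin{enumerate}
\item[(a)] If $\mathcal{P}(z)\leq1/2$ for all $z$, then from every state of every environment, some policy with delays in $\{0,1\}$ has nonnegative expected return in $\mathcal{B}$.
\item[(b)] Otherwise, the optimal value of $\mathcal{B}$ is negative in some one-action environment that uses only the labels listed above.
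\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta=2\gamma^2/(1+\gamma)$.

(a) Draw the durations independently, taking $1$ with probability $\gamma/(1+\gamma)$ and $2$ with probability $1/(1+\gamma)$. For both $j=1$ and $j=2$, the probability of $j$ multiplied by $\gamma^j$ equals $\beta/2$. A word in $\Gamma^\omega$ has return zero. Any other word begins with $zl$, where $z\in\Gamma^n$ and $l\notin\Gamma$. If $l=\mathsf{end}$, its expected return is $\beta^n(1-2\mathcal{P}(z))\geq0$. For any other $l$, either the reward is always zero or the contributions of the two possible last durations cancel. The expected return is thus nonnegative on every word.

Now play one fixed environment action forever. The resulting word is independent of the durations, so the overall expected return is nonnegative. Some fixed sequence of durations therefore has nonnegative expected return.

(b) Let $z=a_1\dots a_n$ satisfy $\mathcal{P}(z)>1/2$. The \emph{tests} are the word $z\,\mathsf{end}$ and the words $a_1\dots a_i\,p^{\pm}$, for $1\leq i\leq n$ and $p\in Q$. For $\mathbf{b}\in\{1,2\}^n$ and a test $\theta$, let $G(\mathbf{b},\theta)$ be the return on $\theta$ when each $a_i$ is read with duration $b_i$.

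We claim that no distribution on $\mathbf{b}$ makes $\E\,G(\mathbf{b},\theta)\geq0$ for all tests. Suppose that one does. Let $q_i=\delta_{b_i}(q_{i-1},a_i)$ and $t_i=b_1+\dots+b_i$, and define
\[
Y_i(q)=\E\bigl[\gamma^{t_i}\mathbf{1}\{q_i=q\}\bigr],\qquad
Y_i(p,j)=\E\bigl[\gamma^{t_i}\mathbf{1}\{q_{i-1}=p,\ b_i=j\}\bigr].
\]
The two tests $a_1\dots a_i\,p^\pm$ have expected returns $\pm(Y_i(p,2)-Y_i(p,1))$, so $Y_i(p,1)=Y_i(p,2)$. We also have $\gamma^{-1}Y_i(p,1)+\gamma^{-2}Y_i(p,2)=Y_{i-1}(p)$. Together these give
\[
Y_i(p,1)=Y_i(p,2)=\tfrac{\beta}{2}\,Y_{i-1}(p).
\]
By induction, $Y_n$ is $\beta^n$ times the state distribution of $\mathcal{P}$ after $z$. The test $z\,\mathsf{end}$ then has expected return $\beta^n(1-2\mathcal{P}(z))<0$. This contradiction proves the claim.

By the minimax theorem for finite matrix games, there is a distribution $\mu$ on tests with $\max_{\mathbf{b}}\E_{\theta\sim\mu}G(\mathbf{b},\theta)<0$. Consider the Markov chain that reveals a test drawn from $\mu$, one label at a time. Its states are the nonempty prefixes of positive probability, each labeled by its last letter, and complete tests are absorbing. When the $i$-th label is in $\Gamma$, the state of the chain is necessarily $a_1\dots a_i$. A policy with delays in $\{0,1\}$ therefore amounts to a single vector $\mathbf{b}$, and the optimal value is negative.
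\end{proof}

\begin{theorem}\label{thm:width}
For every $k\geq2$, Problem~\ref{prob:width} is undecidable in both settings. This holds for TRMs with one clock, constants at most $k+1$, zero rates, and transition rewards in $\{-1,0,1\}$.
\end{theorem}
\begin{proof}
Extend $\mathcal{B}$ by labels $\#_1,\dots,\#_{k-1}$, states $\mathsf{guess}_1,\dots,\mathsf{guess}_{k-1}$, and a new initial state. From this state, on any label and resetting $x$:
\begin{itemize}
\item $x=1$ leads to the initial state of $\mathcal{B}$;
\item $x=2$ stops with $0$;
\item $x=j+2$ leads to $\mathsf{guess}_j$, for $1\leq j\leq k-1$;
\item any other value stops with $-1$.
\end{itemize}
In $\mathsf{guess}_j$, the label $\#_j$ stops with $+1$ and every other label stops with $-1$.

Suppose that $\mathcal{P}(z)\leq1/2$ for all $z$. By Lemma~\ref{lem:gadget}(a), a policy that stops at the first step can enter $\mathcal{B}$ instead, without lowering its expected return. Afterwards, durations $1$ and $2$ suffice. Consider the menu that offers the durations $1,3,\dots,k+1$ at the first step and $1,2$ later. It is a $k$-menu of loss zero.

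Suppose instead that $\mathcal{P}(z)>1/2$ for some $z$. Fix $a\in\Gamma$. Consider the following $k+1$ one-action environments, all of which begin with the label $a$.
\begin{itemize}
\item The label $a$ is followed by the environment of Lemma~\ref{lem:gadget}(b). A first duration of $2$ earns $0$. Every other first duration earns at most a fixed negative amount.
\item A lasso begins with $a\,a\,q_0^+$. A first duration of $1$, followed by $2$, earns $\gamma^3$. Every other first duration earns at most $0$.
\item For $1\leq j\leq k-1$, a lasso begins with $a\,\#_j$. A first duration of $j+2$ earns $\gamma^{j+2}$. Every other first duration earns at most $0$.
\end{itemize}
For the empty history and the label $a$, a $k$-menu omits one of these $k+1$ durations. Its loss is therefore at least a positive constant that does not depend on the menu, and the width exceeds $k$.
\end{proof}

The same gadget settles whether the choice between the two time settings can be made by inspecting the machine. With zero rates, a digital policy has the same return in both settings, so any difference in value is due to fractional delays.

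\begin{theorem}\label{thm:dcrt}
It is undecidable whether the digital and real-time optimal values of a given TRM agree in every environment. This holds for TRMs with one clock, constants at most $2$, zero rates, and transition rewards in $\{-1,0,1\}$.
\end{theorem}
\begin{proof}
Add a new initial state to $\mathcal{B}$. On any label, $x=1$ resets $x$ and enters $\mathcal{B}$, the guard $1<x<2$ stops with $0$, and any other value stops with $-1$.

Suppose that $\mathcal{P}(z)\leq1/2$ for all $z$. By Lemma~\ref{lem:gadget}(a), stopping at the first step is never needed. Delays $0$ and $1$ then suffice throughout, so the two values agree in every environment. Otherwise, take the environment of Lemma~\ref{lem:gadget}(b), preceded by one step. Its real-time value is $0$ and its digital value is negative.
\end{proof}

\section{Worked Examples}\label{sec:examples}

We verify Example~\ref{ex:intro} by hand. We use the digital setting and the discount factor $\gamma=0.999$ of the experiments in~\cite{Roy25}.

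\paragraph{Taxi.}
In the machine of~\cite[Figure~1(b)]{Roy25}, waiting costs $30$ per unit. A step with the empty label costs $50$ if $x\leq1$ and $10$ if $x>1$, and it resets $x$. A pickup by time $14$ earns $500$, and then reaching the destination earns $800$. A late pickup enables no transition and ends the episode.

On a word beginning with $\emptyset\cdot\mathsf{pick}\cdot\mathsf{dest}$, a first delay of $1$ beats a first delay of $0$ by $10-\gamma(1-\gamma)(500+800\gamma)>8$. On a word beginning with $\emptyset^{13}\cdot\mathsf{pick}\cdot\mathsf{dest}$, never waiting earns more than $600$. There, any positive first delay misses the deadline and gives a negative return. Both words have the same first label, so every scheduler has loss greater than $8$.

\paragraph{Frozen Lake.}
TRM4 has one clock $x$, delays in $\{0,1\}$, and a waiting cost of $20$. In its states $u_1$ and $u_3$, an empty step costs $50$ if $x\leq1$ and $5$ otherwise, and it resets $x$. No other transition depends on the delay. The positive rewards along a run total at most $1600$. A hole costs $200$ and ends the episode, and every other transition costs at most $20$. Consider the following rule:
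\begin{quote}
Wait one unit if the state is $u_1$ or $u_3$, the label is empty, and $x=0$. Otherwise, do not wait.
\end{quote}
From any state, this rule earns at least $-20/(1-\gamma)$. The hindsight value $W$ of any continuation therefore lies in $[-20000,1600]$. Moreover, $W$ does not depend on the current delay, since all clock values $x\geq1$ behave alike at the next step.

Where the rule waits, it is optimal because $-25+\gamma^2W\geq-50+\gamma W$ for $W\leq1600$. Elsewhere, it is optimal because $\gamma W\geq-20+\gamma^2W$ for $W\geq-20000$. So it attains the hindsight value on every word, and it has loss zero by Lemma~\ref{lem:loss}.

\section{Technical Discussion of Related Work}\label{sec:discussion}

\subsection{Comparison with Token Games}
Boker and Lehtinen~\cite[Theorem~4.14]{BL23} reduce history-determinism for a single discount factor to a discounted game, whose weights are the differences between two runs. They point out that this representation fails with several factors. Our proof avoids the game. Lemma~\ref{lem:noise} fixes the resolver's strategy by solving an MDP, which leaves a one-player problem. The hardness proof follows the familiar approach of embedding a game in a history-determinism question~\cite{KS15,HLT22}, using the two-clock encoding of countdown games from~\cite{JLS08}.

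\subsection{Comparison with Work on Multiple Discount Factors}
Boker and Hefetz~\cite{BH23} compare a nondeterministic automaton with a deterministic one in polynomial space, when each has its own single discount factor. Their two factors may be unrelated, but the ratio of the accumulated discounts moves in one direction. Once one automaton dominates, it does so forever. In our setting the ratio can move both ways, and Lemmas~\ref{lem:high}--\ref{lem:twotrack} deal with its return.

They also prove that comparison is undecidable for general multiple factors, by encoding counters in the factors. Our reduction has only $\gamma$ and $\gamma^2$ inside its gadget, and it draws its power from the quantification over stochastic environments. Making a player supply the randomness of a system is an idea that also appears in~\cite{CDGH15}.

\section{Conclusion}
We asked how many delays a timed reward machine must leave to the learner. Whether one is enough is decidable, and in that case timing can be compiled away before learning starts. Whether any larger fixed number is enough is undecidable, and so is whether integer delays are enough.

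Two questions remain open. We do not know the exact complexity of width one for a single clock with binary constants. Also, Theorem~\ref{thm:automata} needs the discount factors to be powers of one number, so that the lag is an integer. It does not settle the question of~\cite{BL23} for unrelated factors.

\begin{thebibliography}{99}
\small

\bibitem{AKY10} P.~A. Abdulla, P.~Krcal, W.~Yi. Sampled semantics of timed automata. \emph{Log. Methods Comput. Sci.} 6(3), 2010.

\bibitem{AD94} R.~Alur, D.~L. Dill. A theory of timed automata. \emph{Theor. Comput. Sci.} 126(2), 1994.

\bibitem{AKL10} B.~Aminof, O.~Kupferman, R.~Lampert. Reasoning about online algorithms with weighted automata. \emph{ACM Trans. Algorithms} 6(2), 2010.

\bibitem{Baker75} A.~Baker. \emph{Transcendental Number Theory}. Cambridge University Press, 1975.

\bibitem{BH23} U.~Boker, G.~Hefetz. On the comparison of discounted-sum automata with multiple discount factors. \emph{FoSSaCS}, 2023. arXiv:2301.04086.

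\bibitem{BL23} U.~Boker, K.~Lehtinen. Token games and history-deterministic quantitative automata. \emph{Log. Methods Comput. Sci.} 19(4), 2023. arXiv:2110.14308.

\bibitem{BBL08} P.~Bouyer, E.~Brinksma, K.~G. Larsen. Optimal infinite scheduling for multi-priced timed automata. \emph{Formal Methods Syst. Des.} 32, 2008.

\bibitem{CDGH15} K.~Chatterjee, L.~Doyen, H.~Gimbert, T.~A. Henzinger. Randomness for free. \emph{Inf. Comput.} 245, 2015.

\bibitem{FL09} U.~Fahrenberg, K.~G. Larsen. Discount-optimal infinite runs in priced timed automata. \emph{Electron. Notes Theor. Comput. Sci.} 239, 2009.

\bibitem{FLW20} E.~Filiot, C.~L\"oding, S.~Winter. Synthesis from weighted specifications with partial domains over finite words. \emph{FSTTCS}, 2020.

\bibitem{GO10} H.~Gimbert, Y.~Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. \emph{ICALP}, 2010.

\bibitem{HLT22} T.~A. Henzinger, K.~Lehtinen, P.~Totzke. History-deterministic timed automata. \emph{CONCUR}, 2022.

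\bibitem{HMP92} T.~A. Henzinger, Z.~Manna, A.~Pnueli. What good are digital clocks? \emph{ICALP}, 1992.

\bibitem{HP06} T.~A. Henzinger, N.~Piterman. Solving games without determinization. \emph{CSL}, 2006.

\bibitem{HPR16} P.~Hunter, G.~A. P\'erez, J.-F. Raskin. Minimizing regret in discounted-sum games. \emph{CSL}, 2016. arXiv:1511.00523.

\bibitem{JKNT09} M.~Jurdzi\'nski, M.~Kwiatkowska, G.~Norman, A.~Trivedi. Concavely-priced probabilistic timed automata. \emph{CONCUR}, 2009.

\bibitem{JLS08} M.~Jurdzi\'nski, F.~Laroussinie, J.~Sproston. Model checking probabilistic timed automata with one or two clocks. \emph{Log. Methods Comput. Sci.} 4(3), 2008.

\bibitem{KS15} D.~Kuperberg, M.~Skrzypczak. On determinisation of good-for-games automata. \emph{ICALP}, 2015.

\bibitem{OW03} J.~Ouaknine, J.~Worrell. Revisiting digitization, robustness, and decidability for timed automata. \emph{LICS}, 2003.

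\bibitem{Paz71} A.~Paz. \emph{Introduction to Probabilistic Automata}. Academic Press, 1971.

\bibitem{Put94} M.~L. Puterman. \emph{Markov Decision Processes}. Wiley, 1994.

\bibitem{Roy25} R.~Roy, A.~Majumdar, R.~Raha, D.~Parker, M.~Kwiatkowska. About time: model-free reinforcement learning with timed reward machines. arXiv:2512.17637, 2025.

\bibitem{Icarte22} R.~Toro Icarte, T.~Q. Klassen, R.~Valenzano, S.~A. McIlraith. Reward machines: exploiting reward function structure in reinforcement learning. \emph{J. Artif. Intell. Res.} 73, 2022.

\bibitem{VP75} L.~G. Valiant, M.~S. Paterson. Deterministic one-counter automata. \emph{J. Comput. Syst. Sci.} 10(3), 1975.

\end{thebibliography}

\end{document}
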